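# The exact constant and the critical dimension in the law of the iterated logarithm for nearest neighbor regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong's law of the iterated logarithm for Yang's regression estimator holds at almost every point with no smoothness assumption on the distribution. It requires the kernel to vanish at the edge of its support, which excludes plain averaging of neighbors. We study what happens without this requirement, assuming that $EY^2<\infty$ and that the number $k$ of neighbors is regularly varying of index in $(0,1)$, with bounded increments. For bounded regression functions we find the exact constant. For Yang's estimator it exceeds the classical constant for a Baire-typical regression function with values in $[0,1]$. In general the stochastic error is $o(k^{-1/4})$ at almost every point, and on the line this is best possible. For the Euclidean $k$-nearest neighbor estimator in $\mathbb R^d$, the classical law holds almost everywhere for all distributions with a bounded design density if and only if $d\ge3$.

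## § 1. Introduction and Background

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed with $EY^2<\infty$. Put $m(x)=E(Y\mid X=x)$ and $v(x)=\operatorname{Var}(Y\mid X=x)$. Let $h=h_n\to0$ and $k=k_n=nh_n$. For real $X$, the estimator of Yang [17] is

$$m_n(x_0)=\frac1k\sum_{i=1}^nY_i\,K\Big(\frac{F_n(x_0)-F_n(X_i)}h\Big),\tag{1}$$

where $F_n$ is the empirical distribution function. For $X\in\mathbb R^d$, let $X_{R_i}$ be the $i$th nearest observation to $x_0$. The weighted nearest neighbor estimator is

$$m_n(x_0)=\frac1k\sum_{i=1}^nK\Big(\frac{i-1}k\Big)Y_{R_i}.\tag{2}$$

For $K=I_{[0,1)}$ and integer $k$ it is the ordinary $k$-nearest neighbor estimator.

Devroye [2] showed that nearest neighbor estimators are consistent at almost every point, with no regularity of $m$. Finer results mostly assume regularity, or condition on the design. Stute [15] proved the asymptotic normality of (1) for smooth kernels. Laws of the iterated logarithm (LIL) were obtained by Härdle [8] for kernel estimators, by Horváth and Yandell [10] for conditional empirical processes, and by Einmahl and Mason [4] for local empirical processes with nonrandom windows. Hall [7] proved an LIL conditionally on the design, under finite variance. Portier [12] proved a functional central limit theorem for the $k$ nearest neighbors, in which the contribution of the values $m(X_i)$ is controlled by the modulus of continuity of $m$.

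Our starting point is Hong [9], who assumes no regularity of $m$. For (1), with a suitable nonrandom centering $\tilde m_n$, his theorem states that at almost every $x_0$

$$\limsup_{n\to\infty}\pm\frac{m_n-\tilde m_n}{\theta_n}=\sigma\quad\text{a.s.},\qquad\theta_n=\Big(\frac{2\log\log n}k\Big)^{1/2},\quad\sigma^2=v(x_0)\int K^2 .\tag{3}$$

Besides conditions on $h$ and on the tail of $Y$, he requires $K$ to be smooth on $(-1,1)$ and to tend to zero at $\pm1$. He closes by remarking that without the last condition the upper limit stays finite, although its value is lost.

We ask what that value is. One might expect it to be $\sigma$ again, but in general it is not. The edge of a nearest neighbor window fluctuates in a thin shell, and a kernel with a jump responds to the mean of $m$ over this shell. Lebesgue's differentiation theorem does not control such means. On the line they are tangential averages of the kind studied by Nagel and Stein [11]. In $\mathbb R^d$ they are spherical means, so the theorems of Stein [13] and Bourgain [1] enter.

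Under the bandwidth condition (H) below, we find the lost value for every bounded $m$ (Theorem 1) and its typical value (Theorem 2). For unbounded $m$ the upper limit can be infinite almost everywhere, and we find the sharp rate that replaces $\theta_n$ (Theorems 1 and 3). Finally, curvature restores (3) for the Euclidean version of (2), under an integrability condition whose exponent is sharp in every dimension $d\ge2$ (Theorem 4).

## § 2. Exact Constants, Sharp Rates and the Critical Dimension

Throughout we assume $EY^2<\infty$ and

**(H)** $k_n$ is regularly varying with index $\alpha\in(0,1)$, and $k_{n+1}-k_n=O(1)$.

Examples are $k=[n^\alpha]$ and the bandwidths $h=(n/\log\log n)^{-1/(2r+1)}$ of [9]. The two estimators are treated together.

**Case A.** $X$ is real with continuous distribution function $F$, and $m_n$ is given by (1). The kernel vanishes off $(-1,1)$ and is absolutely continuous on this interval, with $K'\in L^2$. Put $c_1=K(1-)$, $c_2=K(-1+)$ and $T=F(x_0)-F(X)$.

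**Case B.** $X$ has a density $f$ on $\mathbb R^d$, distances are measured in a fixed norm, and $m_n$ is given by (2). The kernel vanishes off $[0,1)$ and is absolutely continuous on this interval, with $K'\in L^2$. Put $c_1=K(1-)$ and $T=G(\|X-x_0\|)$, where $G$ is the distribution function of $\|X-x_0\|$. This window has only one edge, so all terms and coordinates below that refer to the second edge are to be omitted.

In both cases $T$ is uniform on an interval of length one. Set

$$\tilde m_n=h^{-1}E[YK(T/h)],\qquad\kappa=(c_1^2+c_2^2)^{1/2},\qquad g(t)=E(Y\mid T=t)-m(x_0),$$

with $g=0$ off the range of $T$. In case A, $\tilde m_n$ is Hong's centering. "Almost every $x_0$" refers to the law of $X$.

For $y=(y_1,y_2)$ define

$$\Phi_n(y)=c_1\int_0^{y_1}g(h+h\theta_ns)\,ds+c_2\int_0^{y_2}g(-h-h\theta_ns)\,ds .$$

For an infinite set $N$ of positive integers define

$$\delta(N)=\inf\Big\{s>0:\sum_{j\ge1:\ N\cap[2^j,2^{j+1})\ne\emptyset}j^{-s}<\infty\Big\}\in[0,1].$$

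Exponents of this type are familiar from the LIL for subsequences [6, 16]. Let $N_\pm(\lambda,y)=\{n:\pm\Phi_n(y)>\lambda\}$ and

$$\Lambda_\pm=\sup\Big\{\lambda+\sigma\big(\delta(N_\pm(\lambda,y))-|y|^2\big)^{1/2}\Big\}.\tag{4}$$

The supremum is over all real $\lambda$ and all $y$ for which $N_\pm(\lambda,y)$ is infinite and the square root is real.

**Theorem 1.** *In cases A and B the following hold for almost every $x_0$.*

1) *If $g$ is essentially bounded near $0$ (in particular, if $m$ is bounded), or if $\kappa=0$, then*
$$\limsup_{n\to\infty}\pm(m_n-\tilde m_n)/\theta_n=\Lambda_\pm\quad\text{a.s.}$$

2) *If $E|m(X)|^p<\infty$, where $2\le p<\infty$, then $m_n-\tilde m_n=o(k^{-(p-1)/(2p)})$ a.s. In particular, $m_n-\tilde m_n=o(k^{-1/4})$ a.s. always.*

3) *Let $m\ge0$ and $c_1\ne0$. Suppose that $n_i\to\infty$, that $H_i/(\log\log n_i)^{1/2}\to\infty$, and that*
$$E(Y\mid T=t)\ge H_i\quad\text{for almost all $t$ with }|t/h_{n_i}-1|\le k_{n_i}^{-1/2}.\tag{5}$$
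*Then, for all constants $a_n$,*
$$\limsup_{i\to\infty}k_{n_i}^{1/2}|m_{n_i}-a_{n_i}|/H_i\ge|c_1|\quad\text{a.s.}$$
*In case A the same holds with $c_2$ and $-T$ in place of $c_1$ and $T$.*

Theorem 1 is proved in § 3. The other theorems are deduced from it here.

If $|g|\le\omega$ almost everywhere near $0$, then

$$\sigma\le\Lambda_\pm\le(\sigma^2+\kappa^2\omega^2)^{1/2}.\tag{6}$$

For the lower bound take $y=0$ and $\lambda\uparrow0$ in (4). For the upper bound use $|\Phi_n(y)|\le\kappa\omega|y|$ and the Cauchy–Schwarz inequality. Thus (3) holds when $g(t)\to0$ as $t\to0$. It also holds when $\kappa=0$, since then $\Phi_n=0$.

The constructions below use the fact that $h_n$ passes close to every small number. Let $n(t)$ be the first $n$ with $h_n\le t$. By (H) we have $h_{n+1}/h_n=1+O(1/k_n)$. Hence, as $t\to0$,

$$h_{n(t)}=t\,\big(1+O(1/k_{n(t)})\big),\qquad k_{n(t)}=t^{-\alpha/(1-\alpha)+o(1)}.\tag{7}$$

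We write $\bar h_j,\bar k_j,\bar\theta_j$ for the values of $h_n,k_n,\theta_n$ at $n=2^j$. The letters $c,C$ denote positive constants that may change from line to line.

Let $\mathscr S$ be the complete metric space of measurable functions $S:[0,1]\to[0,1]$, with the $L^1$ distance. The upper bound in (6) is attained for typical $S$.

**Theorem 2.** *There is a residual subset of $\mathscr S$ with the following property. If, in case A, the function $S(u)=E(Y\mid F(X)=u)$ belongs to it, then for almost every $x_0$*

$$\limsup_{n\to\infty}\pm\frac{m_n-\tilde m_n}{\theta_n}=\Big(\sigma^2+\kappa^2\max\{m(x_0),1-m(x_0)\}^2\Big)^{1/2}\quad\text{a.s.}\tag{8}$$

For example, let $Y\in\{0,1\}$ and $K=\frac12I_{(-1,1)}$. The square of the constant is then $\frac12\max(m,1-m)$, where (3) would give $\frac12m(1-m)$.

*Proof.* Put $\ell=\ell_j=\bar h_j\bar\theta_j$ and $q=j^2$. Let $E_j$ be the set of points of $[0,1]$ within $3\ell$ of $q\ell\mathbb Z\cup(q+1)\ell\mathbb Z$. Its measure is $O(j^{-2})$. For $e\in\{0,1\}$ consider the open sets

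$$\mathscr O_{e,J}=\Big\{S:\int_{E_j}|S-e|<\ell_j/j\ \text{ for }J\le j\le2J\Big\}.$$

Any $S$ can be moved into $\mathscr O_{e,J}$ by changing it on a set of measure $O(1/J)$. So the functions that lie in $\mathscr O_{e,J}$ for infinitely many $J$, for each $e$, form a residual set. Fix such an $S$ and a value of $e$, and let $u_0=F(x_0)\in(0,1)$.

For large $j$ choose an integer $w$ with $|2u_0-w\ell|\le\ell$. Since $q$ and $q+1$ are coprime, there is an integer $a$ such that $q+1$ divides $w-qa$ and

$$t:=qa\ell-u_0\in[\bar h_j,\ \bar h_j+q(q+1)\ell].$$

Then $u_0+t\in q\ell\mathbb Z$, while $u_0-t$ is within $\ell$ of $(q+1)\ell\mathbb Z$. Since $t\sim\bar h_j$, the index $\nu_j=n(t)$ satisfies $\nu_j\sim2^j$. For $n=\nu_j$, (7) gives $h_n-t=o(\ell)$, and $h_n\theta_n\sim\ell$. Hence both intervals $u_0\pm h_n+[-h_n\theta_n,h_n\theta_n]$ lie in $E_j$.

Let $N$ consist of the $\nu_j$ with $J\le j\le2J$ for some $J$ such that $S\in\mathscr O_{e,J}$. The sum of $1/j$ over these $j$ diverges, so $\delta(N)=1$. Since $g(t)=S(u_0-t)-m(x_0)$, we have along $N$

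$$\Phi_n(y)\to(e-m(x_0))(c_1y_1+c_2y_2),\qquad|y|\le1.\tag{9}$$

Maximizing over $y$ in (4) gives $\Lambda_\pm\ge(\sigma^2+\kappa^2(e-m(x_0))^2)^{1/2}$. The better of the two values of $e$, together with (6), gives (8). ∎

For unbounded $m$ the loss is a power of $k$, and no centering prevents it.

**Theorem 3.** *Let $\kappa>0$ and let $X$ be uniform on $[0,1]^d$. Consider case A (where $d=1$), or case B with the maximum norm and any $d\ge1$. Let $2\le p<\infty$ and $0<\varepsilon_n\to0$. There is an $m\in L^p$ such that, for every $Y$ with regression function $m$ and $EY^2<\infty$, for almost every $x_0$ and all constants $a_n$,*

$$\limsup_{n\to\infty}\varepsilon_n^{-1}k^{(p-1)/(2p)}|m_n-a_n|=\infty\quad\text{a.s.}$$

*Proof.* Put $r_j=\bar h_j^{1/d}$. Let $E_j$ now be the set of reals within $Ar_j\bar k_j^{-1/2}$ of $r_j\mathbb Z$, where $A$ is a large constant. Choose $j_i\ge i$ so that $\varepsilon_n\le i^{-3}$ for $n\ge2^{j_i/2}$. With $x^{(1)}$ denoting the first coordinate, set

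$$m(x)=S(x^{(1)}),\qquad S=\sum_ii^{-2}\,\bar k_{j_i}^{1/(2p)}I_{E_{j_i}}.$$

The set $E_j\cap[0,1]$ has measure $O(\bar k_j^{-1/2})$, so $m\in L^p$.

Suppose $c_1\ne0$. The case $c_2\ne0$ is the same after reflection. Fix an interior point $x_0$ and $j=j_i$, and choose $R\in[r_j,2r_j]$ with $x_0^{(1)}-R\in r_j\mathbb Z$. Put $t(s)=s$ in case A and $t(s)=(2s)^d$ in case B. For almost all small $s>0$,

$$E(Y\mid T=t(s))\ge S(x_0^{(1)}-s)/(2d).$$

In case A this is clear. In case B it holds because, given $\|X-x_0\|=s$, each face of the cube has probability $1/(2d)$.

Let $n_i=n(t(R))$. Then $n_i\asymp2^j$ and $k_{n_i}\asymp\bar k_j$, uniformly in $x_0$. By (7), if $A$ is large enough, $|t(s)/h_{n_i}-1|\le k_{n_i}^{-1/2}$ implies $x_0^{(1)}-s\in E_j$. So (5) holds for large $i$ with $H_i=i^{-2}\bar k_j^{1/(2p)}/(2d)$. By part 3) of Theorem 1, almost surely the expression in the theorem exceeds $ci$ at $n=n_i$ for infinitely many $i$. ∎

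**Remark.** Take $K=\frac12I_{(-1,1)}$, $h=n^{-1/5}$, $p=4$ and $Y=m(X)$. All hypotheses of the closing corollary of [9] then hold, with truncation level $n^{1/2}$ in its condition iii). Yet the upper limit in that corollary is infinite almost everywhere. The corollary therefore needs a further assumption. The difficulty lies in Lemma 4 of [9], where $E(|Y|\mid X=x)$ is treated as bounded near almost every point.

The last proof in case B used a flat face of the unit ball. For Euclidean balls the answer is different.

**Theorem 4.** *Consider case B with the Euclidean norm and $d\ge2$, and put $p_d=d/(d-1)$.*

1) *If $f$ and $mf$ belong to $L^p_{\rm loc}(\mathbb R^d)$ for some $p>p_d$, then (3) holds for almost every $x_0$.*

2) *Let $\kappa>0$. There is a distribution with $f,mf\in L^{p_d}$ and all moments of $Y$ finite such that, for almost every $x_0$ and all constants $a_n$, $\limsup|m_n-a_n|/\theta_n=\infty$ a.s.*

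3) *Let $\kappa>0$, $d=2$ and $0<\varepsilon_n\to0$. There is a distribution with $X$ uniform on $[0,1]^2$ and $EY^2<\infty$ such that, for almost every $x_0$ and all constants $a_n$,*
$$\limsup_{n\to\infty}\varepsilon_n^{-1}(k/\log k)^{1/2}|m_n-a_n|=\infty\quad\text{a.s.}$$

*Proof.* Let $A_s\phi(x)$ be the mean of $\phi$ over the sphere with center $x$ and radius $s$. We use the spherical differentiation theorem, due to Stein [13] for $d\ge3$ and Bourgain [1] for $d=2$: if $\phi\in L^p_{\rm loc}$ with $p>p_d$, then $A_s\phi(x)\to\phi(x)$ as $s\to0$, for Lebesgue almost every $x$. Under the assumption of 1) it gives, for almost every $x_0$,

$$E(Y\mid\|X-x_0\|=s)=\frac{A_s(mf)(x_0)}{A_sf(x_0)}\longrightarrow m(x_0).$$

It also shows that $G$ is strictly increasing near $0$. Hence $g(t)\to0$, and 1) follows from Theorem 1 and (6).

For 2) and 3) we periodize a truncation of Stein's counterexample at the exponent $p_d$. For small $r$ put $l=\log(1/r)$ and

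$$\psi(z)=l^{-1/p_d}|z|^{1-d}I(r^\alpha\le|z|\le\tfrac12),\qquad\psi_r(x)=\sum_{z\in\mathbb Z^d}\psi(x/r-z).$$

Each $\psi_r$ is bounded, and its norm in $L^{p_d}([0,1]^d)$ is at most $C$.

Given $x_0$, choose a point of $r\mathbb Z^d$ at distance $R\in[r,Cr]$ from $x_0$. We claim that

$$A_s\psi_r(x_0)\ge c_0\,l^{1/d}\qquad\text{if }|s-R|\le r^{1+\alpha},\tag{10}$$

where $c_0>0$ depends only on $d$ and $\alpha$. To see this, rescale by $1/r$ and move the lattice point to the origin. The sphere then has radius between $1/2$ and $C$, and contains a point $w$ with $|w|\le r^\alpha$. On its part where $2r^\alpha\le|z-w|\le1/4$ we have $\psi(z)\ge cl^{-1/p_d}|z-w|^{1-d}$. The surface integral of $|z-w|^{1-d}$ over this part is at least $cl$. Since $1-1/p_d=1/d$, (10) follows.

In both examples $f$ will be supported on $[0,1]^d$ and bounded below there. At an interior Lebesgue point $x_0$ of $f$ we then have $G(s)\asymp s^d$ and $G'(s)\ge cs^{d-1}$ for small $s$. Take $n=n(G(R))$. By (7), $\log k_n\asymp\log n\asymp l$ and $k_n^{-1/2}=o(r^\alpha)$. Hence, for small $r$, every $t$ with $|t/h_n-1|\le k_n^{-1/2}$ equals $G(s)$ for some $s$ allowed in (10). We apply this to a sequence $r_i\downarrow0$, and write $l_i$ and $n_i$ for the corresponding $l$ and $n$.

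For 3), take $Y=m(X)$ with $m=\sum_ii^{-2}\psi_{r_i}\in L^2$. Then (5) holds with $H_i=c_0i^{-2}l_i^{1/2}$. If $r_i$ decreases fast enough, then $H_i/(\log\log n_i)^{1/2}\to\infty$ and $\varepsilon_{n_i}\le i^{-3}$. Part 3) of Theorem 1 gives the assertion.

For 2), define on the cube $f_0=1$ and $f_i=l_i^{-1/(2d)}\psi_{r_i}$. Choose the $r_i$ successively so that

$$l_i\ge2^i,\qquad c_0\,l_i^{1/(2d)}\ge\sup(f_0+\dots+f_{i-1}).$$

Let $X$ be drawn from the mixture with density proportional to $\sum_{i\ge0}f_i$. Set $Y=\log l_i$ if $X$ comes from component $i\ge1$, and $Y=0$ otherwise. The series $\sum_il_i^{-1/(2d)}(\log l_i)^b$ converges for every $b$. Therefore $f,mf\in L^{p_d}$, and $Y$ has all moments.

On the spheres in (10) with $r=r_i$, the components with index at least $i$ have conditional probability at least $1/2$. Hence (5) holds with $H_i=\frac12\log l_i\sim\frac12\log\log n_i$, and part 3) of Theorem 1 applies again. ∎

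**Corollary.** *For the Euclidean $k$-nearest neighbor estimator in $\mathbb R^d$ under (H), the law (3) holds almost everywhere for all distributions with a bounded design density and $EY^2<\infty$ if and only if $d\ge3$. With a bounded density, $E|Y|^p<\infty$ for some $p>2$ suffices when $d=2$, and no moment of finite order suffices when $d=1$.*

Indeed, $\int|mf|^p\le\|f\|_\infty^{p-1}E|Y|^p$, and $p_d<2$ exactly when $d\ge3$. The negative statements follow from Theorem 3 and from part 3) of Theorem 4. For $d=2$ that part is only a lower bound; we do not determine the exact worst rate in the plane.

## § 3. Lemmas and Proof of Theorem 1

We use two known inequalities.

**Kolmogorov's exponential bounds** [14, Theorem 5.2.2]. Let $S_n$ be the row sums of an array of centered variables, independent within rows and bounded by a fixed constant. Let $s_n^2=\operatorname{Var}S_n$. If $x_n/s_n\to\infty$ and $x_n/s_n^2\to0$, then $\log P(S_n>x_n)\sim-x_n^2/(2s_n^2)$. The upper estimate remains true if $s_n^2$ is only an upper bound for the variance.

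**Einmahl–Li inequality** [3, Theorem 4 of the arXiv version, with $\eta=\delta=1$]. Let $U_1,\dots,U_n$ be independent centered variables in a separable Banach space, with partial sums $S_l$ and finite moments of order $s>2$. Suppose $\sum_iE\varphi(U_i)^2\le\beta^2$ for all linear functionals $\varphi$ of norm at most one. Then for $x>0$

$$P\Big(\max_{l\le n}\|S_l\|\ge2E\|S_n\|+x\Big)\le e^{-x^2/(3\beta^2)}+C_sx^{-s}\sum_iE\|U_i\|^s.$$

Put $Z=Y-m(x_0)$, and let $Z_i,T_i$ be the corresponding observations. In case A we assume $0<F(x_0)<1$ and put $D=[-2,2]$. In case B put $D=[0,2]$. For functions on $D$, $\|\cdot\|$ is the supremum norm. Constants may now depend on $x_0$.

**Lemma 1.** *For almost every $x_0$:*

(a) $\displaystyle\int_D\big(g(ht)^2+|E(Z^2\mid T=ht)-v(x_0)|\big)\,dt\to0$ *as* $h\to0$;

(b) $\gamma_M^2:=\limsup_{h\to0}h^{-1}E[Z^2;\,|Y|>M,\,|T|\le h]\to0$ *as* $M\to\infty$.

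*Moreover,*

(c) *if $\phi_n=\phi_n(X,Y)\ge0$ and $\sum h_nE\phi_n<\infty$, then for almost every $x_0$ we have $\sum E[\phi_n;|T|\le Ch_n]<\infty$ for all $C$.*

*Proof.* Up to a null set, $\{|T|\le h\}$ is the event that $F(X)$ lies in a ball about $F(x_0)$ (case A), or that $X$ lies in a ball about $x_0$ (case B). So for each integrable $\phi(X)$, Lebesgue's theorem gives

$$E\big(|\phi(X)-\phi(x_0)|\ \big|\ |T|\le h\big)\to0\quad\text{for almost every }x_0.$$

Apply this to $m$, $m^2$ and $E(Y^2\mid X)$, and use Jensen's inequality, to get (a). Apply it to $E(Y^2I(|Y|>M)\mid X)$ for integer $M$ to get (b).

For (c) in case A, the integral of the series with respect to $F(x_0)$ is at most $2C\sum h_nE\phi_n$. In case B, integration with respect to Lebesgue measure shows in the same way that $\sum E[\phi_n;\|X-x_0\|^d\le Ch_n]<\infty$ almost everywhere. It remains to note that $G(s)\asymp s^d$ near $0$, at each Lebesgue point of $f$ with $f(x_0)>0$. ∎

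Since $\bar k_{j+1}/\bar k_j\to2^\alpha>1$, we have $\sum_nh_n\min(1,z^3k_n^{-3/2})\le Cz^2$ for $z\ge1$. Hence (c) applies to $\phi_n=\min(1,(1+|Y|)^3k_n^{-3/2})$. By regular variation, for almost every $x_0$, all $C$ and all sequences $n_j=[\rho^j]$ with $\rho>1$,

$$\sum_jn_jE\big[\min(1,(1+|Y|)^3k_{n_j}^{-3/2});\,|T|\le Ch_{n_j}\big]<\infty.\tag{11}$$

From now on $x_0$ satisfies (a), (b) and (11).

Put $\chi_t(s)=I(s\le t)-I(s\le0)$. For $V=V(X,Y)$ and $t\in D$ define

$$\xi_n^V(t)=\frac1{k\theta_n}\sum_{i\le n}\big(V_i\chi_t(T_i/h)-E\,V\chi_t(T/h)\big).$$

Let $\xi^V_{n,l}$ be the part of this sum with $i\le l$. Write $\xi_n=\xi_n^Z$ and $\eta_n=\xi_n^1$.

**Lemma 2.** *Let $V$ be one of $1$, $Z$, $ZI(|Y|\le M)$, $ZI(|Y|>M)$. Let $0<\varepsilon\le1$ and $n_j=[(1+\varepsilon)^j]$. With $C$ independent of $M$ and $\varepsilon$, almost surely:*

(a) $\limsup_n\|\xi_n^V\|\le C$, *and the bound is $C\gamma_M$ for the last choice of $V$;*

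(b) $\limsup_n\sup_{|t-t'|\le\varepsilon}|\xi_n^V(t)-\xi_n^V(t')|\le C\sqrt\varepsilon$;

(c) $\limsup_j\max_{n_j\le n,n'\le n_{j+1}}\|\xi_n^V-\xi_{n'}^V\|\le C\sqrt\varepsilon$;

(d) $\limsup_n\max_{l\le\varepsilon n}\|\xi_{n,l}^V\|\le C\sqrt\varepsilon$.

*Proof.* For an interval $J'$ put $\bar V_i(J')=V_iI(T_i\in J')-E[V;T\in J']$. Let $J$ be an interval, $\beta^2\ge nE[V^2;T\in J]$, $x\ge\beta>0$ and $s\ge3$. We first show that

$$P\Big(\max_{l\le n}\sup_{J'\subset J}\Big|\sum_{i\le l}\bar V_i(J')\Big|>20x\Big)\le e^{-x^2/(3\beta^2)}+C_snE[\min(1,|V/x|^s);T\in J].\tag{12}$$

It suffices to prove this with $10x$ in place of $20x$ for finitely many initial segments $J'$ of $J$, and then pass to the limit. Replace $V$ by $VI(|V|\le x)$. This changes an observation in $J$ with probability at most $nP(|V|>x,T\in J)$, and it shifts the means of the sums by at most $\beta^2/x\le x$. For the truncated variables, symmetrization and Doob's $L^2$ inequality, applied conditionally in the order of the $T_i$, bound the expected supremum by $4\beta$. The Einmahl–Li inequality with the maximum norm now gives (12).

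Next let $n_j=[\rho^j]$, let $J$ be bounded, let $0\le a<b$, and let $\tau^2>\limsup_{h\to0}h^{-1}E[V^2;T\in hJ]$. Apply (12) to $h_{n_j}J$ with

$$s=3,\qquad\beta^2=\tau^2(b-a)k_{n_j},\qquad x=2\tau\sqrt{b-a}\;k_{n_j}\theta_{n_j}.$$

The exponential term is $(\log n_j)^{-8/3}$, and the other term is summable by (11). By the Borel–Cantelli lemma, almost surely

$$\limsup_j\frac1{k_{n_j}\theta_{n_j}}\max_{l\le bn_j}\ \sup_{J'\subset h_{n_j}J}\Big|\sum_{an_j<i\le l}\bar V_i(J')\Big|\le40\tau\sqrt{b-a}.\tag{13}$$

By Lemma 1(a), any $\tau^2>\max(1,v(x_0))|J|$ is allowed.

Take $\rho=2$, $a=0$ and $J=[-4,4]$. Then $b=2$ gives (a), using Lemma 1(b) for the last choice of $V$, and $b=2\varepsilon$ gives (d). With $b=2$ and finitely many overlapping intervals $J$ of length $4\varepsilon$ we get (b).

In (c), the observations with index above $n_j$ are handled by (13) with $\rho=1+\varepsilon$, $a=1$ and $b=1+2\varepsilon$. Within a block, $h$ and $k\theta_n$ change by a factor $1+O(\varepsilon)$. The effects of these changes are bounded by (b) and (a) respectively. ∎

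Define the bounded linear functional

$$\mathcal L(\phi)=c_1\phi(1)-c_2\phi(-1)-\int K'(t)\phi(t)\,dt,$$

where the integral is over $(-1,1)$ in case A and over $(0,1)$ in case B. A direct computation shows that $\mathcal L$ maps the function $t\mapsto\chi_t(s)$ to $K(s)$, for $s\ne0,\pm1$. Put

$$y^{(n)}=(-\eta_n(1),\eta_n(-1)),\qquad\zeta_n=(\mathcal L(\xi_n),y^{(n)}).$$

**Lemma 3.** *Let $N$ be a fixed infinite set. Almost surely, $(\zeta_n)_{n\in N}$ is bounded, all its limit points lie in*

$$\mathcal E=\{(\sigma z,y):z^2+|y|^2\le\delta(N)\},$$

*and every $(\sigma z,y)$ with $z^2+|y|^2=\delta(N)$ is a limit point.*

*Proof.* As in Finkelstein [5], we first treat linear functionals. For real $a$ and $b=(b_1,b_2)$ let $W_n=a\mathcal L(\xi_n)+b\cdot y^{(n)}$. Then $k\theta_nW_n$ is the centered sum of $n$ independent copies of

$$aZK(T/h)-b_1I(0<T\le h)-b_2I(-h<T\le0).$$

By Lemma 1(a) this variable has variance $h(\tau^2+o(1))$, where $\tau^2=a^2\sigma^2+|b|^2$. We claim that

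$$\limsup_{n\in N}W_n=\tau\sqrt{\delta(N)}\quad\text{a.s.}\tag{14}$$

Let $W_n^M$ be obtained by replacing $Z$ with $ZI(|Y|\le M)$. Its summands are bounded and have standard deviation $h^{1/2}(\tau+O(\gamma_M)+o(1))$. By Lemma 2(a), $\limsup|W_n-W_n^M|\le C\gamma_M$.

Let $\lambda>\tau\sqrt{\delta(N)}$. For large $M$, Kolmogorov's upper bound gives $P(W_n^M>\lambda)\le(\log n)^{-s}$ for some $s>\delta(N)$ and all large $n$. Select one element of $N$ in each block $[n_j,n_{j+1})$ of Lemma 2 that meets $N$. A dyadic block contains boundedly many selected elements, so the probabilities are summable along them. By Lemma 2(c),

$$\limsup_{n\in N}W_n\le\lambda+C\sqrt\varepsilon+C\gamma_M.$$

This proves the upper bound in (14). Applied to $\pm W_n$, it proves all of (14) when the right side is zero.

Now let $0<\lambda<\tau\sqrt{\delta(N)}$ and $\lambda^2/\tau^2<s<\delta(N)$. Given $\varepsilon$, split the dyadic blocks into residue classes with a large modulus. One class yields $\nu_1<\nu_2<\cdots$ in $N$ with $\nu_{l-1}\le\varepsilon\nu_l$ and $\sum_l(\log\nu_l)^{-s}=\infty$. Delete from $W_{\nu_l}^M$ the terms with $i\le\nu_{l-1}$. The resulting variables are independent. If $M$ is large and $\varepsilon$ is small, Kolmogorov's lower bound shows that for large $l$ they exceed $\lambda$ with probability at least $(\log\nu_l)^{-s}$. The Borel–Cantelli lemma and Lemma 2(d) give

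$$\limsup_{n\in N}W_n\ge\lambda-C\sqrt\varepsilon-C\gamma_M,$$

and (14) follows.

By Lemma 2(a), $\zeta_n$ is bounded. Hence, almost surely, (14) holds for all $(a,b)$ simultaneously. Its right side is the support function of $\mathcal E$. So the compact set of limit points has convex hull $\mathcal E$, and it contains all extreme points of $\mathcal E$. This finishes the proof when $\sigma>0$.

If $\sigma=0$, then $\mathcal L(\xi_n)\to0$. The vector $y^{(n)}$ depends only on the $T_i$. Apply the case already proved, with independent random signs as responses and an indicator kernel. It shows that each $y$ with $|y|^2\le\delta(N)$ is a limit point of $(y^{(n)})_{n\in N}$, as required. ∎

Number the $T_i$, $i\le n$, as $\dots<T_{(-1)}<0<T_{(0)}<T_{(1)}<\cdots$, and let $Y_{(r)},Z_{(r)}$ be the accompanying responses. In both cases, almost surely,

$$m_n=k^{-1}\sum_rK(r/k)Y_{(r)}.$$

Define $Q_n(t)=T_{(\lceil kt\rceil-1)}/h$ for $0<t\le1$. In case A define also $Q_n(t)=T_{(\lfloor kt\rfloor)}/h$ for $-1\le t<0$. Let $\hat y^{(n)}$ be given by

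$$Q_n(1)=1+\theta_n\hat y_1^{(n)},\qquad Q_n(-1)=-1-\theta_n\hat y_2^{(n)}.$$

**Lemma 4.** *Almost surely, $Q_n$ is defined for large $n$, $\hat y^{(n)}-y^{(n)}\to0$, and*

$$(m_n-\tilde m_n)/\theta_n=\mathcal L(\xi_n)+\Phi_n(\hat y^{(n)})+o(1).\tag{15}$$

*Proof.* Put $\Gamma_n(t)=\int_0^tg(hs)\,ds$. For large $n$ and $t\in D$,

$$\Pi_n(t):=\frac1k\sum_{i\le n}\chi_t(T_i/h)=t+\theta_n\eta_n(t),\qquad\Sigma_n(t):=\frac1k\sum_{i\le n}Z_i\chi_t(T_i/h)=\Gamma_n(t)+\theta_n\xi_n(t).$$

Since $\|\eta_n\|=O(1)$, the function $Q_n$ is eventually defined and takes values in $D$. Also $|\Pi_n(Q_n(t))-t|\le1/k$. Hence $Q_n(t)-t=O(\theta_n)$ uniformly, and Lemma 2(b) gives, uniformly in $t$,

$$Q_n(t)=t-\theta_n\eta_n(t)+o(\theta_n),\qquad\xi_n(Q_n(t))=\xi_n(t)+o(1).$$

In particular $\hat y^{(n)}-y^{(n)}\to0$.

For $t>0$, $k\Sigma_n(Q_n(t))$ is the sum of the $Z_{(r)}$ over $0\le r<kt$. For $t<0$ it is minus their sum over $kt<r<0$. Summation by parts therefore gives

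$$k^{-1}\sum_rK(r/k)Z_{(r)}=\mathcal L(\Sigma_n\circ Q_n).$$

Integration by parts gives $\tilde m_n=m(x_0)\int K+\mathcal L(\Gamma_n)$. Since $K$ has bounded variation, $k^{-1}\sum_rK(r/k)=\int K+O(1/k)$. Consequently

$$m_n-\tilde m_n=\theta_n\mathcal L(\xi_n)+\mathcal L(\Gamma_n\circ Q_n-\Gamma_n)+o(\theta_n).$$

The edge terms of $\mathcal L(\Gamma_n\circ Q_n-\Gamma_n)$ add up to $\theta_n\Phi_n(\hat y^{(n)})$. Its integral term is bounded in absolute value by

$$\int_{|z|\le C\theta_n}\int|K'(t)|\,|g(h(t+z))|\,dt\,dz\le2C\theta_n\|K'\|_2\Big(\int_Dg(hs)^2ds\Big)^{1/2},$$

which is $o(\theta_n)$ by Lemma 1(a). ∎

**Proof of Theorem 1.**

1) Replacing $K$ by $-K$ exchanges the two signs, so we treat the plus sign. Under either assumption, the $\Phi_n$ with $n$ large have a common Lipschitz constant on each bounded set. We may thus replace $\hat y^{(n)}$ by $y^{(n)}$ in (15).

Let $(\lambda,y)$ be allowed in (4), and put $N=N_+(\lambda,y)$. By Lemma 3, almost surely

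$$\zeta_n\to\big(\sigma(\delta(N)-|y|^2)^{1/2},\,y\big)$$

along a subsequence of $N$. By (15) the upper limit is at least $\lambda+\sigma(\delta(N)-|y|^2)^{1/2}$. Using countably many pairs $(\lambda,y)$, we see that it is at least $\Lambda_+$.

For the reverse inequality, work on the almost sure event where Lemma 3 holds for every infinite $N_+(\lambda',y')$ with $\lambda',y'$ rational. Choose a subsequence that realizes the upper limit and along which $\zeta_n\to(w,y)$ and $\Phi_n(y)\to\lambda_0$. The upper limit is then $w+\lambda_0$.

Given $\varepsilon>0$, choose a rational $\lambda'\in(\lambda_0-2\varepsilon,\lambda_0-\varepsilon)$. Choose a rational $y'$ such that $|\Phi_n(y')-\Phi_n(y)|<\varepsilon$ for all large $n$. Up to finitely many terms, the subsequence lies in $N_+(\lambda',y')$, and this set lies in $N_+(\lambda_0-3\varepsilon,y)$. By Lemma 3, $w=\sigma z$ with

$$z^2+|y|^2\le\delta(N_+(\lambda',y'))\le\delta(N_+(\lambda_0-3\varepsilon,y)).$$

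Hence $w+\lambda_0\le\Lambda_+ +3\varepsilon$. This proves 1).

For the other two parts put $g^*(t)=E(Y\mid T=t)$. Since $\zeta_n$ is bounded, (15) implies that almost surely

$$m_n-\tilde m_n=B_n+O(\theta_n),\qquad B_n=c_1\int_1^{Q_n(1)}g^*(ht)\,dt+c_2\int_{Q_n(-1)}^{-1}g^*(ht)\,dt.\tag{16}$$

2) Put $\lambda_j=\bar k_j^{1/(2p)}$ and

$$\Delta_j=1+\max_{2^j\le n<2^{j+1}}k_n^{1/2}\sup_{t\in D}|\Pi_n(t)-t|.$$

By (12) with $V=1$ and $s=p+1$, we have $P(\Delta_j>w)\le Cw^{-p-1}$ for all $w>0$ and large $j$.

For $2^j\le n<2^{j+1}$, the ranges of integration in (16) have length at most $C\Delta_j\lambda_j^{-p}$. Also $|g^*(t)|\le E(|m(X)|\mid T=t)$. Splitting $|m(X)|$ at the level $\varepsilon\lambda_j/\Delta_j$ gives

$$\lambda_j^{p-1}|B_n|\le C\varepsilon+C\Psi_j,\qquad\Psi_j=\frac{\lambda_j^{p-1}}{\bar h_j}E'\big[|m(X)|;\ \Delta_j|m(X)|>\varepsilon\lambda_j,\ |T|\le C\bar h_j\big].$$

Here $E'$ integrates only over $X$, which is independent of the sample. The tail bound for $\Delta_j$ yields $E\Psi_j\le C_\varepsilon E[\phi_j;|T|\le C\bar h_j]$, where

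$$\phi_j=\bar h_j^{-1}\lambda_j^{p-1}|m(X)|\min\big(1,|m(X)/\lambda_j|^{p+1}\big).$$

The $\lambda_j$ grow geometrically, so $\sum_j\bar h_jE\phi_j\le CE|m(X)|^p<\infty$. Lemma 1(c), applied along $n=2^j$, shows that $\sum_jE\Psi_j<\infty$ for almost every $x_0$. Hence $\Psi_j\to0$ a.s. Since $\varepsilon$ is arbitrary and $\theta_n=o(k^{-(p-1)/(2p)})$, assertion 2) follows.

3) Put $w_{n1}=k^{1/2}(Q_n(1)-1)$ and $w_{n2}=k^{1/2}(-1-Q_n(-1))$. The event $w_{n1}\le w$ says that at least $\lceil k\rceil$ of the $T_i$ fall in $(0,h(1+wk^{-1/2})]$, and $w_{n2}$ has a similar description. By the central limit theorem for these two multinomial counts, $w_{n1}$ and $w_{n2}$ are asymptotically independent standard normal variables.

Let $s_n=1$ if $\tilde m_n\ge a_n$, and $s_n=-1$ otherwise. For large $n$ the events

$$\{s_n\operatorname{sgn}(c_1)w_{n1}\ge1,\quad s_nc_2w_{n2}\ge0\}$$

have probabilities bounded away from zero. So with positive probability they occur for infinitely many $n=n_i$. On such an event, $g^*\ge0$ and (5) give $s_nB_n\ge|c_1|H_ik^{-1/2}$. By (16),

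$$|m_n-a_n|\ge|c_1|H_ik^{-1/2}-O(\theta_n)=(|c_1|-o(1))H_ik^{-1/2}.$$

Thus the assertion holds with positive probability. The upper limit in question is invariant under finite permutations of the observations, so the Hewitt–Savage law makes this probability one. The argument for the other edge is the same. ∎

**Remark.** The constant in (8) cannot be lowered by another nonrandom centering $a_n$. Take the set $N$ of (9) for the better value of $e$, and split it according to the sign of $\tilde m_n-a_n$. One of the two parts still has $\delta=1$. Lemmas 3 and 4, applied to that part, show that $\limsup|m_n-a_n|/\theta_n$ is almost surely at least the right side of (8).

Finally, if $\int K=1$, the weights in (1) and (2) add up to $1+O(1/k)$. All four theorems therefore hold also for the estimator with normalized weights, denoted $\hat m_n$ in [9].
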